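\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bQ{\mathbb Q}
\def\bR{\mathbb R}
\def\bB{\mathbb B}
\def\bF{\mathbb F}
\def\bk{\mathbf k}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cO{\mathcal O}
\def\cT{\mathcal T}
\def\Rae{\bR_{\rm an,exp}}
\def\Tae{\cT_{\rm an,exp}}

\begin{document}

\title{\bf On Deciding the Inclusion Relation of\\ Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the inclusion problem for the reproducing kernel Hilbert spaces of all kernels that are built from Gaussian, exponential, Mat\'ern, inverse multiquadric, ANOVA, sinc and cosine kernels by sums, products, tensor products and linear maps. For any two such kernels, the parameters for which inclusion holds are described by finitely many polynomial inequalities, and an algorithm finds these inequalities. The proof shows that domination up to a constant between Laplace type integrals with semialgebraic data is decidable, without Schanuel's conjecture. If the linear B-spline is admitted as one more building block, the inclusion problem becomes undecidable. We also obtain decision procedures for sums and products on bounded domains, where B-splines are allowed, and for inclusion with equivalent norms.
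\end{abstract}

\section{Introduction}

A kernel method looks for its answer in the reproducing kernel Hilbert space (RKHS) $\cH_K$ of the chosen kernel $K$. The kernels of current practice are often composite. A few standard kernels are added, multiplied, and applied to selected or linearly transformed coordinates, and the combination is frequently found by an automatic search \cite{Duvenaud,WA}. To know whether replacing $K$ by another such kernel $L$ has enlarged the space of candidate functions, reduced it, or left it unchanged, one has to decide whether $\cH_K\subseteq\cH_L$.

Aronszajn \cite{Aronszajn} proved that this inclusion holds exactly when $\lambda L-K$ is a kernel for some $\lambda>0$. Xu and Zhang \cite{XZ} studied isometric inclusions. Zhang and Zhao \cite{ZZ} expressed Aronszajn's criterion for translation invariant kernels in terms of spectral measures. They used it to tabulate the inclusions among six families: the Gaussian, the $\ell^1$-norm and $\ell^2$-norm exponential, the inverse multiquadric, the B-spline and the ANOVA kernels. The conditions in their table, such as $\beta>d/2$ or $p\ge d+1$, are polynomial inequalities, and they are derived one pair of families at a time. The same paper shows that inclusions pass to sums, products and tensor products, which gives sufficient conditions for composite kernels. Later work has dealt with further families, among them neural tangent kernels \cite{ChenXu,Geifman}, hierarchical kernels \cite{HLZ} and weighted sums of tensor products \cite{GKR}, and with the Banach spaces that fit inside an RKHS \cite{SS}. We know of no earlier method that settles the question for arbitrary composite kernels, and of no result that limits such methods.

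This paper determines how far the table can be continued. Five of the six families, together with Mat\'ern, sinc and cosine kernels, may be combined at will by sums, products, tensor products and linear maps. For any two of the resulting kernels the entry of the table is again a finite Boolean combination of polynomial inequalities in the bandwidths, exponents, frequencies and matrix entries, and it can be computed (Theorem \ref{main}). The sixth family cannot be added. No algorithm decides whether the RKHS of one fixed Gaussian kernel lies in that of a sum of tensor products of Gaussian, inverse multiquadric and B-spline kernels (Theorem \ref{undecidable}). On bounded domains, the problem is decidable for sums and products of all six families (Theorem \ref{local}). We prove that our algorithms terminate, but we give no bound for their running time.

There are two obstacles to the positive result. The first is that the spectral measure of a product is a convolution, which seldom has a closed form. We estimate such integrals up to constant factors by preparing and integrating one variable at a time. This strategy is taken from the work on subanalytic integrals in \cite{CM,CLR,LR}. Here it is applied to integrands with an exponential factor and with variable real exponents. The second obstacle is that the estimates involve exponentials and logarithms. The known decision procedure for the real exponential field depends on Schanuel's conjecture \cite{BG,MW}, and a big-O problem for weighted automata was decided in \cite{CKMP} under that conjecture. We avoid it because we need logarithms only up to a bounded error. The first order theory of such a logarithm turns out to be decidable (Theorem \ref{coarse}).

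Section 2 introduces the class of kernels and states the main theorem. The two obstacles are removed in Sections 3 and 4. Section 5 completes the proof and treats radial basis functions in all dimensions at once. Section 6 contains the undecidability results. Bounded domains and inclusion with equivalent norms are the subjects of the last two sections.

\section{Tame Kernels}

We consider kernels of the form
$$
K(x,y)=\int_{\bR^d}e^{i(x-y,\xi)}d\mu(\xi),\qquad L(x,y)=\int_{\bR^d}e^{i(x-y,\xi)}d\nu(\xi),\qquad x,y\in\bR^d,
$$
where the {\it spectral measures} $\mu,\nu$ are finite positive Borel measures. The space $\cH_K$ consists of the functions $\int f(\xi)e^{i(\cdot,\xi)}d\mu(\xi)$ with $f\in L^2(\mu)$, and the norm of this function is $\|f\|_{L^2(\mu)}$. Let $\bB(\xi,r)$ be the closed Euclidean ball with center $\xi$ and radius $r$, and let $\bN:=\{1,2,\ldots\}$.

\begin{lemma}\label{balls}
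The following are equivalent: {\rm(1)} $\cH_K\subseteq\cH_L$; {\rm(2)} $\mu\le C\nu$ for some constant $C$; {\rm(3)} for some constant $C$, $\mu(\bB(\xi,r))\le C\nu(\bB(\xi,r))$ for all $\xi\in\bR^d$ and $r>0$.
\end{lemma}
\begin{proof}
The equivalence of (1) and (2) is Proposition 3.1 of \cite{ZZ}, and (2) clearly implies (3). By the Vitali covering theorem for Radon measures (\cite{Mattila}, Chapter 2), every open set $V$ contains countably many disjoint closed balls that cover it up to a $\mu$-null set. Thus (3) gives $\mu(V)\le C\nu(V)$, and (2) follows by outer regularity.
\end{proof}

A set is called {\it semialgebraic} in this paper if it is a finite Boolean combination of sets $\{P>0\}$, where the polynomials $P$ have {\it integer} coefficients. A map is semialgebraic if its graph is. These objects are given to an algorithm by their defining formulas. By Tarski's theorem \cite{Tarski}, each first order formula in the language of ordered rings defines a semialgebraic set, which can be computed. In particular, sentences of this language can be decided.

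Let $\Theta\subseteq\bR^m$ be a semialgebraic set of parameters. A family $\mu_\theta$, $\theta\in\Theta$, of finite measures on $\bR^d$ is {\it tame} if
\begin{equation}\label{tame}
\mu_\theta(A)=\int_{\{t:\ (\theta,t)\in S,\ \Phi(\theta,t)\in A\}}e^{-Q(\theta,t)}\prod_{j=1}^l f_j(\theta,t)^{a_j(\theta)}\,dt,
\end{equation}
where the set $S\subseteq\Theta\times\bR^n$, $n\ge1$, and the maps
$$
\Phi:S\to\bR^d,\qquad Q:S\to[0,\infty),\qquad f_j:S\to(0,\infty),\qquad a_j:\Theta\to\bR
$$
are semialgebraic. A family of kernels $K_\theta$ is tame if the spectral measure of $K_\theta$ lies between two positive multiples of such a measure $\mu_\theta$. The multiples may depend on $\theta$ in any way. They do not affect the RKHS as a set, nor its norm up to equivalence. The data in (\ref{tame}) are called a {\it presentation} of the family.

\begin{prop}\label{closure}
Let $K_\theta,L_\theta$ be tame, let $c(\theta)>0$, and let $A(\theta)$ be a semialgebraic matrix, not necessarily square or of full rank. Whenever the dimensions match, the families
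$$
c(\theta)K_\theta,\qquad K_\theta+L_\theta,\qquad K_\theta L_\theta,\qquad K_\theta\otimes L_\theta,\qquad K_\theta(A(\theta)x,A(\theta)y)
$$
are tame, and their presentations can be computed.
\end{prop}
\begin{proof}
These operations multiply, add, convolve, tensorize and push forward the spectral measures. They respect inequalities between measures, so we may assume that the spectral measures are exactly of the form (\ref{tame}). The factor $c(\theta)$ requires no change. For the sum, first add variables ranging over $(0,1)$ until both presentations have the same $n$. Then separate the two domains by one more variable, ranging over $(0,1)$ for one and over $(1,2)$ for the other, and extend each $f_j$ by $1$. For the product, integrate the product of the two integrands over the product of the two domains, and add the two maps $\Phi$. For the linear map, replace $\Phi$ by $A^T\Phi$. A tensor product is a product of two kernels composed with coordinate projections.
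\end{proof}

The following kernels are therefore tame. Spectral densities are given up to constant factors.
\begin{itemize}
\item[--] The Gaussian kernel $G_\gamma(x,y)=\exp(-\|x-y\|^2/\gamma)$, $\gamma>0$, has the density $\exp(-\gamma\|\xi\|^2/4)$.
\item[--] The Mat\'ern kernel $W_s$, $s>d/2$, has the density $(1+\|\xi\|^2)^{-s}$. The same presentation serves for any translation invariant kernel whose RKHS is the Sobolev space $H^s(\bR^d)$.
\item[--] The exponential kernel $\exp(-\|x-y\|/\sigma)$ is a dilate of $W_{(d+1)/2}$, and $\exp(-\|x-y\|_1/\sigma)$ is a tensor product of univariate exponential kernels.
\item[--] The inverse multiquadric $M_\beta(x,y)=(1+\|x-y\|^2)^{-\beta}$, $\beta>0$, has the density
$$
\int_0^\infty t^{\beta-\frac d2-1}\exp\Bigl(-\frac{\|\xi\|^2}{4t}-t\Bigr)dt.
$$
Here the variables of integration in (\ref{tame}) are $(\xi,t)$, and $\Phi(\xi,t)=\xi$.
\item[--] The ANOVA kernel $\sum_j\exp(-|x_j-y_j|^2/\tau)$ is a sum of univariate Gaussian kernels composed with projections.\footnote{For $d\ge2$ its spectral measure is carried by the coordinate axes and has no density. By Lemma \ref{balls} its RKHS then contains no $\cH_{G_\gamma}$. This corrects one entry of the table in \cite{ZZ}.}
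\item[--] The sinc kernels and the kernels $\cos(\omega,x-y)$ correspond to the uniform measures on a cube and on the set $\{\omega,-\omega\}$.
\end{itemize}

Our main result applies to everything that Proposition \ref{closure} produces from this list.

\begin{theorem}\label{main}
Let $K_\theta$ and $L_\theta$, $\theta\in\Theta$, be tame families of kernels on $\bR^d$. Then the set
$$
\{\theta\in\Theta:\ \cH_{K_\theta}\subseteq\cH_{L_\theta}\}
$$
is semialgebraic, and an algorithm computes it from presentations of the two families. In particular, inclusion and equality of the two spaces are decidable for real algebraic values of the parameters.
\end{theorem}

A small example shows what the proof has to handle. Let $K_{\gamma,s}$ on $\bR^2$ have the density $e^{-\gamma\xi_1^2}(1+\xi_2^2)^{-s}$. We compare $K=K_{\gamma,s}$ with $L=K_{\gamma_1,s_1}+K_{\gamma_2,s_2}$, where $0<\gamma_1<\gamma<\gamma_2$ and $s_1>s>s_2>\frac12$. Neither summand alone has an RKHS containing $\cH_K$. With $X:=\xi_1^2$ and $Y:=\log(1+\xi_2^2)$, the density of $L$ divided by that of $K$ is
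$$
e^{(\gamma-\gamma_1)X-(s_1-s)Y}+e^{(s-s_2)Y-(\gamma_2-\gamma)X}.
$$
It is bounded away from zero if and only if the two exponents cannot be negative together. Hence
$$
\cH_K\subseteq\cH_L\quad\Longleftrightarrow\quad(\gamma-\gamma_1)(s-s_2)\ge(\gamma_2-\gamma)(s_1-s).
$$
When the inclusion fails, the quotient tends to zero only where $\log|\xi_2|$ is comparable to $\xi_1^2$. The answer is semialgebraic, although no semialgebraic curve of frequencies detects it.

\section{Estimates of Spectral Measures}

All functions in this section depend on the parameter $\theta$ and on further variables. We write $H\asymp H'$ if $H'/C\le H\le CH'$ with a constant that depends on $\theta$ but not on the further variables. The letter $C$ denotes constants of this kind.

A {\it term} is a function that vanishes outside a semialgebraic set and on that set equals
\begin{equation}\label{term}
e^{-Q}\prod_j f_j^{a_j(\theta)}\prod_{k=1}^\kappa\log g_k,
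\end{equation}
where $Q\ge0$, $f_j>0$, $g_k\ge2$ and $a_j$ are semialgebraic. The products are finite and may be empty. The term is {\it plain} if $Q=0$. A finite sum of terms is called {\it elementary}. We shall show that integrals of terms are comparable to elementary functions.

We use the preparation theorem, which goes back to Parusi\'nski and to Lion and Rolin \cite{LR}, in the version of van den Dries and Speissegger \cite{DS}. A {\it band} is a set $\{(w,t):w\in A,\ c(w)<t<c'(w)\}$ with $A$ and $c<c'$ semialgebraic. We allow $c\equiv-\infty$ or $c'\equiv+\infty$.

\begin{lemma}\label{preparation}
Let $h_1,\ldots,h_l$ be positive semialgebraic functions on $S\subseteq\bR^N\times\bR$. One can compute a partition of $S$ into finitely many graphs over subsets of $\bR^N$ and finitely many bands, and for each band rational numbers $q_i$ and semialgebraic functions $\tau$ and $b_i>0$ on its base, such that $\tau\le c$ throughout or $\tau\ge c'$ throughout, and on the band
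$$
\tfrac12\,b_i(w)|t-\tau(w)|^{q_i}\le h_i(w,t)\le2\,b_i(w)|t-\tau(w)|^{q_i},\qquad 1\le i\le l.
$$
\end{lemma}
\begin{proof}
If real coefficients are allowed in the defining formulas, such data exist by Theorem 2.1 of \cite{DS} for the real field, followed by a cell decomposition. For fixed rational $q_i$, the correctness of the data is a first order condition on these coefficients. They can therefore be chosen real algebraic, and the data are then semialgebraic in our sense. To compute the data, list all candidates and test each by Tarski's algorithm until one is correct.
\end{proof}

Let $h(w,t)$ be a plain term, where $t\in\bR$ and $w$ includes $\theta$. We apply the lemma to all its $f_j$ and $g_k$, and fix a band. There we use the variable $u:=|t-\tau(w)|$, which ranges over an interval $(\alpha(w),\beta(w))$ with $0\le\alpha<\beta\le\infty$, and we write $h(u)$ for the value of $h$. If $\frac12bu^q\le g_k\le2bu^q$, then $\ell_k(u):=\log(2bu^q)$ satisfies
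$$
\log2\le\log g_k\le\ell_k(u)\le\log(4g_k)\le3\log g_k.
$$
Consequently,
\begin{equation}\label{prepared}
h(u)\asymp A(w)\,u^{\rho(\theta)}\prod_{k=1}^\kappa\ell_k(u).
\end{equation}
Here $A>0$, the exponent $\rho$ is a rational linear combination of the $a_j$, and each $\ell_k\ge\log 2$ is an affine function of $\log u$ with a constant slope. It follows that
\begin{equation}\label{slow}
h(u)\le C\Bigl(\frac u{u'}\Bigr)^{\rho}\Bigl(1+\Bigl|\log\frac u{u'}\Bigr|\Bigr)^\kappa h(u'),\qquad u,u'\in(\alpha,\beta).
\end{equation}

\begin{lemma}\label{plain}
Given a plain term $h(w,t)$, $t\in\bR^n$, one can compute a finite sum $H(w)$ of plain terms such that $\int h(w,t)dt\asymp H(w)$ wherever the integral is finite.
\end{lemma}
\begin{proof}
Let $n=1$. The graphs contribute nothing, so it is enough to treat $J:=\int_\alpha^\beta h(u)du$ for one band. We split its base into four semialgebraic sets, and assume that $J<\infty$.
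\begin{enumerate}[(i)]
\item Let $\beta\le4\alpha$. By (\ref{slow}), $J\asymp(\beta-\alpha)\,h(\frac{\alpha+\beta}2)$.
\item Let $\beta>4\alpha$ and $\rho>-1$. Then $\beta<\infty$ by (\ref{prepared}), and $J\asymp\beta\, h(\beta/2)$. The upper bound follows by integrating (\ref{slow}) with $u'=\beta/2$. The lower bound follows from $h(u)\asymp h(\beta/2)$ on $(\beta/2,\beta)$.
\item Let $\beta>4\alpha$ and $\rho<-1$. Then $\alpha>0$ by (\ref{prepared}). The same argument with $u'=2\alpha$ and the interval $(\alpha,2\alpha)$ gives $J\asymp\alpha\, h(2\alpha)$.
\item Let $\beta>4\alpha$ and $\rho=-1$. Then $0<\alpha<\beta<\infty$, and $J\asymp A\int_{\log\alpha}^{\log\beta}\prod_k\ell_k(e^v)dv$. A nonnegative affine function on an interval is at most twice its value at the midpoint, and on the middle half of the interval it is at least half that value. Hence
$$
J\asymp\log(\beta/\alpha)\,\sqrt{\alpha\beta}\;h(\sqrt{\alpha\beta}).
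$$
\end{enumerate}
In each case $h$ is evaluated at a semialgebraic function of $w$. The estimate is therefore a plain term on the semialgebraic set where the stated conditions on $\alpha,\beta,\rho$ hold.

For $n>1$ we integrate one variable at a time. If the whole integral is finite, then the innermost integral is finite for almost all values of the remaining variables. It may thus be replaced by its estimate, each term of which again has a finite integral. Induction completes the proof.
\end{proof}

\begin{theorem}\label{estimate}
Given a term $h(w,t)$, $t\in\bR^n$, one can compute an elementary function $H(w)$ such that $\int h(w,t)dt\asymp H(w)$ wherever the integral is finite.
\end{theorem}
\begin{proof}
Write $h=e^{-Q}h_0$ with $h_0$ plain. By Tonelli's theorem,
$$
\int h(w,t)dt=\int_0^\infty e^{-s}\Bigl(\int_{\{t:\ Q(w,t)<s\}}h_0(w,t)dt\Bigr)ds.
$$
If this is finite, Lemma \ref{plain} applies to the inner integral for almost every $s$. It remains to estimate $\int_0^\infty e^{-s}h_1(w,s)ds$ for a plain term $h_1$ supported in $s>0$. Apply Lemma \ref{preparation} with respect to $s$, and cut each band at $|s-\tau|=1$. We claim that on each of the resulting bands
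\begin{equation}\label{endpoint}
\int_c^{c'}e^{-s}h_1(w,s)ds\asymp e^{-c}\int_c^{\min(c',c+1)}h_1(w,s)ds.
\end{equation}
The lower bound is clear, and so is the upper bound if $c'\le c+1$. If $c'>c+1$, then $u=|s-\tau|>1$ on $(c,c')$, because $\tau$ lies outside this interval. For $s,s'\in(c,c')$, both $u/u'$ and $u'/u$ are then at most $1+|s-s'|$, and (\ref{slow}) gives
$$
h_1(w,s)\le C(1+|s-s'|)^{|\rho|+\kappa}h_1(w,s').
$$
Averaging over $s'\in(c,c+1)$ yields $h_1(w,s)\le C(2+s-c)^{|\rho|+\kappa}\int_c^{c+1}h_1(w,s')ds'$. We multiply by $e^{-s}$ and integrate to obtain (\ref{endpoint}). Since $c\ge0$ is semialgebraic, one more application of Lemma \ref{plain} shows that the right side of (\ref{endpoint}) is comparable to an elementary function.
\end{proof}

\section{Logarithms up to a Bounded Error}

To compare elementary functions, we pass to a field with infinitely large elements, where being bounded by a real constant becomes a property of a single element.

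Let $\cL$ be the language of ordered rings with an additional unary predicate $\bk$ and a binary predicate $\Lambda$. For an ordered field $\bF$ with a subfield $\bk$, put
$$
\cO:=\{x\in\bF:|x|\le c\mbox{ for some }c\in\bk\},\qquad U:=\{x>0:\ x\in\cO,\ 1/x\in\cO\}.
$$
These are convex subgroups of $(\bF,+)$ and $(\bF^{>0},\cdot)$, so that $\bF/\cO$ and $\bF^{>0}/U$ are ordered groups. We write $y>\cO$ if $y$ exceeds every element of $\cO$. The subfield is said to be {\it Dedekind complete in} $\bF$ if for every $x\in\cO$ there is $c\in\bk$ such that $|x-c|$ is smaller than all positive elements of $\bk$. Let $\cT$ be the $\cL$-theory with the following computable list of axioms.
\begin{itemize}
\item[(T1)] $\bF$ is real closed, and $\bk$ is a proper real closed subfield that is Dedekind complete in $\bF$.
\item[(T2)] $\Lambda$ is the inverse image in $\bF^{>0}\times\bF$ of the graph of an isomorphism of ordered groups $\bF^{>0}/U\to\bF/\cO$.
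\item[(T3)] For each $n\in\bN$: if $\Lambda(x,y)$ and $y>\cO$, then $x>y^n$.
\end{itemize}

Denote by $\Rae$ the ordered field of real numbers with the exponential function and all restricted analytic functions, and by $\Tae$ its theory. Fix a proper elementary extension $\bR^*$ of $\Rae$, for instance a nonprincipal ultrapower over $\bN$. It becomes a model of $\cT$ if we set
\begin{equation}\label{standard}
\bk:=\bR,\qquad\Lambda(x,y)\ :\Longleftrightarrow\ x>0\mbox{ and }y-\log x\in\cO.
\end{equation}

\begin{theorem}\label{coarse}
For each $\cL$-formula $\varphi(\theta)$, $\theta=(\theta_1,\ldots,\theta_m)$, one can compute a formula $\psi(\theta)$ in the language of ordered rings such that $\cT$ proves that $\varphi(\theta)\leftrightarrow\psi(\theta)$ for all $\theta\in\bk^m$. In particular, $\cT$ is complete and decidable.
\end{theorem}

We need three known results.
\begin{enumerate}[(A)]
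\item (\cite{DMM,DM}, building on \cite{Ressayre}.) The theory $\Tae$ is o-minimal and model complete. It is axiomatized by the theory of the real field with restricted analytic functions and the following statements: $\exp$ is an isomorphism of the ordered additive group onto the ordered multiplicative group of positive elements; it agrees on $[-1,1]$ with the restricted analytic function $e^x$; and $x>n^2$ implies $\exp x>x^n$, for each $n\in\bN$.
\item (\cite{DL}.) Let $\cT_0$ be a complete o-minimal theory that extends the theory of real closed ordered fields. Let $\cT_0^{\rm pair}$ be the theory of the pairs $(\bF,\bk)$ in which $\bF$ is a model of $\cT_0$ and $\bk$ is a proper elementary substructure that is Dedekind complete in $\bF$. Then $\cT_0^{\rm pair}$ is consistent and complete.
\item (Robinson's consistency theorem, see \cite{CK}.) Two consistent theories that contain the same complete theory in the intersection of their languages have a common model.
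\end{enumerate}
The proof also uses the fact, familiar from \cite{Kuhlmann,Ressayre}, that an exponential can be prescribed independently on $\cO$ and on a complement of $\cO$.

\medskip
\begin{proof}
Let $c=(c_1,\ldots,c_m)$ be new constants. Let $p$ be any complete theory of real closed ordered fields with these constants. We first show that $\cT\cup\{c\in\bk^m\}\cup p$ has at most one completion.

Every finite part of $p$ is satisfied by a tuple of real numbers. We can therefore fix a completion $q$ of $\Tae\cup p$. Both $p$ and $q$ are complete o-minimal theories, so $p^{\rm pair}$ and $q^{\rm pair}$ are complete by (B). As real closed ordered fields are model complete, $p^{\rm pair}$ is axiomatized by (T1), $c\in\bk^m$ and $p$.

Now let $\cT'$ be a completion of $\cT\cup\{c\in\bk^m\}\cup p$. The languages of $\cT'$ and $q^{\rm pair}$ intersect in the language of $p^{\rm pair}$, and both theories contain $p^{\rm pair}$. By (C) they have a common model $\bF$. This field carries a relation $\Lambda$, restricted analytic functions, and an exponential $\exp_0$ that need not be related to $\Lambda$. Since $\bk$ is closed under the increasing function $\exp_0$ and its inverse, $\exp_0(\cO)=U$.

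We change the exponential so that it fits $\Lambda$. Choose a basis $\{b_i\}$ of a $\bQ$-linear complement of $\cO$ in $\bF$, and elements $x_i$ with $\Lambda(x_i,b_i)$. For $z\in\cO$ and rational numbers $r_i$, almost all zero, define
$$
\exp_1\Bigl(z+\sum_ir_ib_i\Bigr):=\exp_0(z)\prod_ix_i^{r_i}.
$$
This is a homomorphism from $(\bF,+)$ to $(\bF^{>0},\cdot)$ that agrees with $\exp_0$ on $\cO$. The isomorphism in (T2) is $\bQ$-linear, because both groups are divisible and torsion free. Hence $\Lambda(\exp_1y,y)$ for all $y$, and therefore
\begin{equation}\label{translate}
\Lambda(x,y)\ \Longleftrightarrow\ x/\exp_1y\in U.
\end{equation}

Let us check the axioms in (A). If $y>0$, then either $y\in\cO$ and $\exp_1y=\exp_0y>1$, or $y>\cO$ and $\exp_1y>y>1$ by (T3). So $\exp_1$ is strictly increasing. Given $x>0$, choose $y$ with $\Lambda(x,y)$. By (\ref{translate}), $x/\exp_1y=\exp_0z$ for some $z\in\cO$, and so $x=\exp_1(y+z)$. Thus $\exp_1$ is onto. The growth axiom holds on $\cO$ because it holds for $\exp_0$, and above $\cO$ by (T3). The axiom on $[-1,1]$ is inherited from $\exp_0$.

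Hence $\bF$, with its restricted analytic functions and $\exp_1$, is a model of $\Tae$. The structure induced on $\bk$ has not changed and is still a model of $q$. By model completeness it is an elementary substructure of the new structure on $\bF$. The new pair is therefore a model of $q^{\rm pair}$. It follows that a sentence belongs to $\cT'$ if and only if the sentence obtained from it by eliminating $\Lambda$ through (\ref{translate}) belongs to the complete theory $q^{\rm pair}$. Since $q$ was fixed before $\cT'$, the completion $\cT'$ is unique.

By compactness, each $p$ thus contains a sentence $\psi_p(c)$ such that $\cT\cup\{c\in\bk^m,\psi_p(c)\}$ proves $\varphi(c)$ or proves $\neg\varphi(c)$. By compactness again, there are finitely many $\psi_p$ whose disjunction holds for all tuples in all real closed fields. The disjunction of those among them for which $\varphi(c)$ is proved is a formula $\psi$ as required. One such formula can be computed by listing all proofs from $\cT$ until an equivalence of the required form appears. For $m=0$, this and Tarski's theorem give the last assertion.
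\end{proof}

\section{Inclusion Tables and Radial Basis Functions}

Elementary functions are definable in $\Rae$. They extend to $\bR^*$ by the same formulas.

\begin{lemma}\label{formula}
Given elementary functions $H_1(\theta,x)$ and $H_2(\theta,x)$, one can compute an $\cL$-formula $\delta_{H_1,H_2}(\theta,x)$ with the following property. For real $\theta$ and for $x$ with coordinates in $\bR^*$, it holds in the model (\ref{standard}) if and only if $H_1(\theta,x)\le CH_2(\theta,x)$ for some real number $C$.
\end{lemma}
\begin{proof}
Let $h$ be a term (\ref{term}) that does not vanish at $(\theta,x)$. Call $y$ an approximate logarithm of $h$ if there are $y_j,z_k,z_k'$ such that
$$
y=-Q+\sum_ja_j(\theta)y_j+\sum_kz_k',\qquad\Lambda(f_j,y_j),\quad\Lambda(g_k,z_k),\quad\Lambda(1+|z_k|,z_k').
$$
This is an $\cL$-formula, and such $y$ exist. Since $\log g_k\ge\log2$ and $z_k-\log g_k\in\cO$, we have $(1+|z_k|)/\log g_k\in U$, and hence $z_k'-\log\log g_k\in\cO$. The numbers $a_j(\theta)$ are real. Therefore $y-\log h\in\cO$.

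A finite sum of nonnegative terms is comparable to its largest term. So $H_1\le CH_2$ for some real $C$ exactly when the following holds: for each nonvanishing term $h$ of $H_1$ there is a nonvanishing term $h'$ of $H_2$ such that $h$ and $h'$ have approximate logarithms $y$ and $y'$ with $y-y'$ smaller than some element of $\bk$. This statement is the formula $\delta_{H_1,H_2}$.
\end{proof}

We arrive at a general comparison theorem, in which no kernels appear.

\begin{theorem}\label{comparison}
Let $h_1(\theta,x,t)$ and $h_2(\theta,x,t')$ be terms whose integrals $I_1(\theta,x)$ and $I_2(\theta,x)$ over $t\in\bR^n$ and $t'\in\bR^{n'}$ are finite. Then the set of all $\theta$ for which there is a constant $C$ with
$$
I_1(\theta,x)\le C\,I_2(\theta,x)\quad\mbox{for all }x
$$
is semialgebraic and can be computed.
\end{theorem}
\begin{proof}
By Theorem \ref{estimate} we may replace $I_1,I_2$ by elementary functions $H_1,H_2$. Fix a real $\theta$. If $H_1\le CH_2$ for all real $x$, then the same inequality holds in $\bR^*$, and so $\forall x\,\delta_{H_1,H_2}(\theta,x)$ is true. Otherwise the sentence $\forall C\,\exists x\,(H_1>CH_2)$ holds in $\bR$, and hence in $\bR^*$. Taking $C>\cO$, we find a point $x$ at which $\delta_{H_1,H_2}$ fails. The set in question thus consists of the real $\theta$ that satisfy the $\cL$-formula $\forall x\,\delta_{H_1,H_2}(\theta,x)$ in $\bR^*$. Theorem \ref{coarse} turns this formula into a formula $\psi(\theta)$ of ordered rings, whose truth in $\bR^*$ and in $\bR$ is the same. Tarski's theorem completes the proof.
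\end{proof}

\noindent{\em Proof of Theorem \ref{main}:} Let $\mu_\theta,\nu_\theta$ be the tame measures of the two presentations, and put $x:=(\xi,r)$. By (\ref{tame}), $\mu_\theta(\bB(\xi,r))$ is the integral of a term, because the condition $\|\Phi(\theta,t)-\xi\|\le r$ is semialgebraic. The same is true of $\nu_\theta(\bB(\xi,r))$, and both are finite. The result follows from Lemma \ref{balls} and Theorem \ref{comparison}.\hfill$\Box$\vspace{2ex}

For radial basis functions the dimension can be one of the parameters. Gaussian kernels, Mat\'ern kernels $W_{\kappa+d/2}$ with $\kappa>0$, and inverse multiquadrics have the form
\begin{equation}\label{radial}
K^{(d)}(x,y)=\int_0^\infty e^{-t\|x-y\|^2}d\mu^\circ(t),\qquad x,y\in\bR^d.
\end{equation}
Up to constant factors, $\mu^\circ$ is a point mass, $t^{-\kappa-1}e^{-1/(4t)}dt$ and $t^{\beta-1}e^{-t}dt$, respectively.

\begin{coro}
Let $K^{(d)}_\theta,L^{(d)}_\theta$ be formed from these three families by dilations, positive multiples, sums and products. One can compute a semialgebraic set $Z$ such that, for all $d\in\bN$, the RKHS of $K^{(d)}_\theta$ is contained in that of $L^{(d)}_\theta$ if and only if $(\theta,d)\in Z$. The parameters for which inclusion holds in every dimension form a computable semialgebraic set. So do those for which, in addition, the norms of the embeddings are bounded in $d$.
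\end{coro}
\begin{proof}
The operations dilate, multiply, add and convolve the measures in (\ref{radial}). As in Proposition \ref{closure}, the measures $\mu_\theta^\circ,\nu_\theta^\circ$ of the two kernels are comparable to tame measures with $\Phi>0$. At $\|\xi\|=r>0$, the spectral density of $K^{(d)}_\theta$ is a constant multiple of
$$
\int_0^\infty t^{-d/2}e^{-r^2/(4t)}d\mu_\theta^\circ(t).
$$
For each real $d\ge1$ this is finite and continuous in $r$. It is comparable to the integral of a term with the parameter $(\theta,d)$, and Theorem \ref{comparison} yields $Z$. An inclusion passes to lower dimensions by restriction, and each set $\{d:(\theta,d)\in Z\}$ is a finite union of intervals. So inclusion holds in every dimension if and only if $(\theta,d)\in Z$ for all large real $d$, which is a first order condition. Finally, by Proposition 3.4 of \cite{ZZ}, the embeddings are uniformly bounded if and only if $\mu_\theta^\circ\le C\nu_\theta^\circ$ for some $C$. This is decided as in the proof of Theorem \ref{main}.
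\end{proof}

The operation $K\mapsto e^K$, which is also studied in \cite{ZZ}, cannot be added to Proposition \ref{closure}. Indeed, let $G=G_1$ on $\bR$ and $b,c>0$. The RKHS of $\exp(e^{c+G})$ lies in that of $\exp(be^G)$ if and only if $e^c\le b$, which is not a semialgebraic condition. Sufficiency is seen by expanding both kernels in powers of $e^G$. For necessity, integrate $e^{y\xi}$ against $\mu\le C\nu$ to get $\exp((e^c-b)\exp(e^{y^2}))\le C$ for all real $y$.

\section{B-Spline Kernels}

The univariate B-spline kernel $B_p$, $p\in2\bN$, has a spectral density proportional to $s(\xi)^{p/2}$, where
$$
s(\xi):=\Bigl(\frac{\sin(\xi/2)}{\xi/2}\Bigr)^2.
$$
In particular, $B_2(x,y)=\max(1-|x-y|,0)$. The zeros of $s$ bring the integers into the inclusion problem. Recall also that the univariate inverse multiquadric $M_1$ has the density $\frac12e^{-|\xi|}$.

\begin{theorem}\label{undecidable}
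There is a dimension $d$ in which no algorithm solves the following problem. Given a kernel $L$ on $\bR^d$ that is a finite sum of tensor products of the univariate kernels $M_1$, $B_2$ and $G_\gamma$ with rational $\gamma$, decide whether $\cH_L$ contains the RKHS of the Gaussian kernel $\exp(-4\|x-y\|^2)$.
\end{theorem}

We start from the unsolvability of Hilbert's tenth problem \cite{Matiyasevich}, as Jeroslow \cite{Jeroslow} did for quadratic integer programming. Inclusion does not see bounded factors, so exact equations must first be expressed by conditions of growth alone. Call a polynomial {\it separable} if it has the form $\sum_{j=1}^n(\alpha_jz_j^2+\beta_jz_j)$ with integer coefficients. Call a finite set $\mathcal P$ of separable polynomials {\it divergent} if there is a sequence in $\bN^n$ along which all of them tend to $+\infty$.

\begin{lemma}\label{divergent}
For some $n$, no algorithm decides whether a given finite set of separable polynomials in $n$ variables that contains $z_1,\ldots,z_n$ is divergent.
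\end{lemma}
\begin{proof}
There is a polynomial equation with a parameter $\ell\in\bN$ such that the set of $\ell$ for which it is solvable in positive integers is not computable \cite{Matiyasevich}. Write it with positive coefficients on both sides and introduce unknowns for all intermediate results. We obtain a system in positive integers $a_j$ that consists of $a_0=1$, $a_1=\ell a_0$, and equations of the forms $a_i=a_j$, $a_i+a_j=a_k$ and $a_ia_j=a_k$. With two new unknowns $a_p=a_i+a_j$ and $a_q=a_k+a_0$, the last form becomes
$$
a_p^2-a_i^2-a_j^2=a_q^2-a_k^2-a_0^2.
$$
Thus the system consists of $a_0=1$, linear equations $\sum_jc_ja_j=0$ and quadratic equations $\sum_jc'_ja_j^2=0$, with integer coefficients. The number of unknowns does not depend on $\ell$.

Take variables $T,R,N,x_j,u_j$. Write $A\prec B$ for the requirement that $B-A\to+\infty$, and $|A|\prec B$ for the two requirements $\pm A\prec B$. Let $\mathcal P$ express that each variable tends to infinity, that
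$$
T^2\prec R,\qquad R^2\prec N,\qquad u_0\prec3N,
$$
$$
|x_j-N|\prec T,\qquad|u_j-x_j^2+N^2|\prec T,\qquad N\prec u_j\qquad\mbox{for all }j,
$$
and that
$$
\Bigl|\sum_jc_ju_j\Bigr|\prec N,\qquad\Bigl|\sum_jc'_ju_j^2\Bigr|\prec N^2
$$
for each linear and each quadratic equation, respectively. All these polynomials are separable.

If $(a_j)$ solves the system, then all requirements are met as $T\to\infty$ by
$$
R=2T^2,\qquad N=8T^4,\qquad x_j=N+a_j,\qquad u_j=2Na_j+a_j^2.
$$
Conversely, take a sequence that meets the requirements, and put $a_j:=x_j-N\in\bZ$. Eventually $|a_j|\le T$ and $T^4\le N$. Therefore
$$
u_j=2Na_j+O(T^2)=N(2a_j+o(1)),\qquad u_j^2=4N^2a_j^2+O(NT^3)=N^2(4a_j^2+o(1)).
$$
The remaining requirements give $2a_j\ge1-o(1)$, $2a_0\le3+o(1)$, $2|\sum_jc_ja_j|\le1+o(1)$ and $4|\sum_jc_j'a_j^2|\le1+o(1)$. As the $a_j$ are integers, they are eventually positive and solve the system.
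\end{proof}

Gaussian densities supply only squares. We obtain the linear terms as differences of consecutive squares, a device due to B\"uchi \cite{Lipshitz}. The kernel $M_1$ is used to force two integers to be consecutive.

\medskip
\noindent{\em Proof of Theorem \ref{undecidable}:} Let $\mathcal P$ be as in Lemma \ref{divergent}. Put $d:=2n$ and denote the frequencies by $(\xi,\eta)\in\bR^n\times\bR^n$. The Gaussian kernel in the theorem has a density proportional to $g:=\exp(-(\|\xi\|^2+\|\eta\|^2)/16)$. With $P=\sum_j(\alpha_jz_j^2+\beta_jz_j)\in\mathcal P$ we associate the diagonal form
$$
D_P(\xi,\eta):=\sum_j\Bigl(\alpha_j\xi_j^2+\frac{\beta_j}2(\eta_j^2-\xi_j^2)\Bigr).
$$
It satisfies
\begin{equation}\label{consecutive}
D_P(\xi,\eta)=4\pi^2P(z)+2\pi^2\sum_j\beta_j\quad\mbox{if }\xi_j=2\pi z_j\mbox{ and }\eta_j=2\pi(z_j+1)\mbox{ for all }j.
\end{equation}
Choose a rational $\varepsilon>0$ such that all coefficients of all forms $\varepsilon D_P$ exceed $-1/16$, and consider the functions
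\begin{enumerate}[(a)]
\item $\exp(-\varepsilon D_P)$, for $P\in\mathcal P$;
\item $\exp\bigl(-|\eta_j|+(\eta_j^2-\xi_j^2)/16\bigr)$, for $1\le j\le n$;
\item $s(\zeta)\exp(\zeta^2/16)$, for each of the $2n$ coordinates $\zeta$.
\end{enumerate}
The product of $g$ with any one of them is proportional to the density of a tensor product of the permitted kind. In (a) all factors are Gaussian, in (b) one factor is $M_1$, and in (c) one factor is $B_2$. Let $L$ be the sum of these tensor products. All densities are continuous. By Lemma \ref{balls}, the inclusion therefore fails if and only if all the functions (a), (b), (c) tend to zero along one sequence in $\bR^d$. We show that this happens if and only if $\mathcal P$ is divergent.

Suppose that $\mathcal P$ is divergent, and choose $\xi,\eta$ as in (\ref{consecutive}). The functions (c) vanish and the functions (a) tend to zero. The exponent in (b) is $(\pi^2/2-2\pi)z_j+O(1)$, which tends to $-\infty$ because $\pi<4$.

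Conversely, suppose that all the functions tend to zero along a sequence. They are even in each coordinate, so we may assume that the coordinates are nonnegative. Since $s\ge4/\pi^2$ on $[0,\pi]$, each coordinate $\zeta$ eventually exceeds $\pi$. Let $\Delta$ be its distance from $2\pi\bN$. From $|\sin(\zeta/2)|\ge\Delta/\pi$ and $\exp(\zeta^2/16)\ge\zeta^4/512$ we see that (c) is at least $(\Delta\zeta)^2/(128\pi^2)$. Hence $\Delta\zeta\to0$, and moving $\zeta$ to the nearest point of $2\pi\bN$ changes both $\zeta$ and $\zeta^2$ by $o(1)$. We may thus assume that $\xi_j=2\pi z_j$ and $\eta_j=2\pi z_j'$ with $z_j,z_j'\in\bN$.

The function (a) for the polynomial $z_j\in\mathcal P$ shows that $(z_j')^2-z_j^2\to+\infty$. So $z_j'\to\infty$, and eventually $z_j'>z_j$. Whenever $z_j\le z_j'-2$, we have $(z_j')^2-z_j^2\ge4z_j'-4$, and the exponent in (b) is at least $(\pi^2-2\pi)z_j'-\pi^2$. This can occur only finitely often. Hence eventually $z_j'=z_j+1$ for all $j$, and (\ref{consecutive}) shows that $\mathcal P$ is divergent. Lemma \ref{divergent} completes the proof.\hfill$\Box$\vspace{2ex}

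The argument also applies to the periodic Hilbert-Schmidt kernels
$$
\tilde G_\gamma(x,y)=\sum_{k\in\bZ}e^{-\gamma k^2}e^{ik(x-y)},\qquad\tilde E_\sigma(x,y)=\sum_{k\in\bZ}e^{-\sigma|k|}e^{ik(x-y)}
$$
of \cite{ZZ}, Section 4, which live on a compact input space.

\begin{coro}
For some $d$, inclusion of RKHS on $[0,2\pi]^d$ is undecidable for sums of tensor products of the kernels $\tilde G_\gamma$ and $\tilde E_\sigma$ with rational parameters.
\end{coro}
\begin{proof}
By periodicity we may work on $\bR^d$. The frequencies now lie in $\bZ^d$. In the preceding proof, omit the functions (c), replace the spacing $2\pi$ by $1$, and replace $|\eta_j|$ in (b) by $|\eta_j|/6$. The exponent in (b) becomes $(\frac18-\frac16)z_j+O(1)$ if $z_j'=z_j+1$, and it is at least $(\frac14-\frac16)z_j'-\frac14$ if $0\le z_j\le z_j'-2$. The rest is unchanged.
\end{proof}

\section{Bounded Domains}

Let $\Omega\subseteq\bR^d$ be bounded with nonempty interior. We denote by $\cH_K(\Omega)$ the RKHS of the restriction of $K$ to $\Omega$, which consists of the restrictions of the functions in $\cH_K$. By Aronszajn's criterion, $\cH_K(\Omega)\subseteq\cH_L(\Omega)$ if and only if, for some $\lambda$,
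\begin{equation}\label{localcriterion}
\int|F|^2d\mu\le\lambda\int|F|^2d\nu\quad\mbox{for all }F\in{\rm span}\{e^{i(x,\cdot)}:x\in\Omega\}.
\end{equation}
A measure has {\it exponential moments} if it integrates $e^{\varepsilon\|\xi\|}$ for some $\varepsilon>0$. Following H\"ormander \cite{Hormander}, we call a positive function $v$ {\it temperate} if $v(\xi+\eta)\le C(1+\|\eta\|)^Nv(\xi)$ for some $C,N$ and all $\xi,\eta$. The next lemma collects two standard arguments.

\begin{lemma}\label{localization}
\begin{enumerate}[(1)]
\item If $\nu$ has exponential moments, then $\cH_K(\Omega)\subseteq\cH_L(\Omega)$ if and only if $\cH_K\subseteq\cH_L$.
\item If $\nu=\nu_0+v\,d\xi$, where $\nu_0\ge0$ has exponential moments and $v$ is temperate, then $\cH_K(\Omega)\subseteq\cH_L(\Omega)$ if and only if $\mu(\bB(\xi,1))\le C\nu(\bB(\xi,1))$ for some $C$ and all $\xi$.
\end{enumerate}
\end{lemma}
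\begin{proof}
After a translation, $0$ is an interior point of $\Omega$.

(1) Sufficiency follows by restriction. Assume (\ref{localcriterion}), take $F=((e^{ih\xi_j}-1)/h)^n$, and let $h\to0$. Fatou's lemma gives $\int\xi_j^{2n}d\mu\le\lambda\int\xi_j^{2n}d\nu$ for all $j$ and $n$, so $\mu$ has exponential moments too. For $f\in L^2(\mu+\nu)$, the Fourier transform of $f\,d(\mu+\nu)$ is then real analytic. If it vanishes near $0$, then $f=0$. The functions in (\ref{localcriterion}) are therefore dense in $L^2(\mu+\nu)$. The inequality extends to indicator functions, and $\mu\le\lambda\nu$.

(2) As $v(\xi)\ge c(1+\|\xi\|)^{-N}$, the quantity $\nu(\bB(\xi,1))$ is comparable to $v(\xi)$. Moreover, if a measure $\omega$ satisfies $\omega(\bB(\xi,1))\le Cv(\xi)$ for all $\xi$ and $\chi$ is rapidly decreasing, then covering $\bR^d$ by a lattice of unit balls gives
\begin{equation}\label{smoothing}
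\int|\chi(\eta-\xi)|\,d\omega(\eta)\le C'v(\xi),\qquad\xi\in\bR^d.
\end{equation}
Assume (\ref{localcriterion}). Choose a smooth probability density $\phi$ supported in a small ball about $0$ inside $\Omega$, so that $F_0(\eta):=\int\phi(x)e^{i(x,\eta)}dx$ satisfies $|F_0|\ge\frac12$ on $\bB(0,1)$. By Riemann sums and dominated convergence, (\ref{localcriterion}) holds for $F_0(\cdot-\xi)$. With (\ref{smoothing}) for $\omega=\nu$ and $\chi=F_0^2$, this yields $\mu(\bB(\xi,1))\le Cv(\xi)$.

Conversely, assume this bound. As $\Omega$ is bounded, there is a Schwartz function $\chi$ with $F=F*\chi$ for all $F$ in (\ref{localcriterion}). Then $|F|^2\le\|\chi\|_{L^1}\,|F|^2*|\chi|$, and (\ref{smoothing}) for $\omega=\mu$ gives $\int|F|^2d\mu\le C\int|F|^2v\,d\xi\le C\int|F|^2d\nu$.
\end{proof}

\begin{theorem}\label{local}
Let $K_\theta,L_\theta$ be formed by positive multiples, sums and products from the following kernels on $\bR^d$, each possibly composed with an invertible linear map whose entries are among the parameters:
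\begin{enumerate}[(i)]
\item Gaussian, inverse multiquadric, ANOVA, sinc and cosine kernels;
\item Mat\'ern kernels, $\ell^1$-norm and $\ell^2$-norm exponential kernels, and the $d$-fold tensor powers of the B-spline kernels $B_p$.
\end{enumerate}
Then $\{\theta:\cH_{K_\theta}(\Omega)\subseteq\cH_{L_\theta}(\Omega)\}$ does not depend on $\Omega$, is semialgebraic, and can be computed.
\end{theorem}
\begin{proof}
We first show that the univariate kernels $B_{2m}$ and $W_m$ have the same RKHS on every bounded interval $I$. One inclusion follows from $s(\xi)\le C(1+\xi^2)^{-1}$. For the other, let $N_m$ be the $m$-fold convolution power of the indicator function of $[0,1]$, so that $\cH_{B_{2m}}=N_m*L^2(\bR)$. A function in $\cH_{W_m}(I)$ is the restriction of a compactly supported $f\in H^m(\bR)$. Consider the locally finite sum
$$
g:=\sum_{k\ge0}\binom{k+m-1}kf^{(m)}(\cdot-k).
$$
The $m$-th derivative of $N_m*g$ is the $m$-th backward difference of $g$, which is $f^{(m)}$. Both $N_m*g$ and $f$ vanish far to the left, so they are equal. Cutting off $g$ far to the right puts it in $L^2(\bR)$ and does not change $N_m*g$ on $I$. This proves the claim.

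Equality of RKHS on all bounded sets is preserved by linear maps and, by Propositions 5.1 and 5.2 and Corollary 5.3 of \cite{ZZ}, by sums, tensor products and products. We may thus replace every $B_{2m}$ by $W_m$, after which both families are tame.

Now expand $L_\theta$ as a sum of products. The spectral measures in (i) have exponential moments, and so do their convolutions. Those in (ii) now have bounded temperate densities, and the convolution of such a density with a nonzero finite positive measure is again temperate. If $L_\theta$ involves no kernel from (ii), we apply part (1) of Lemma \ref{localization} and Theorem \ref{main}. Otherwise we apply part (2) and Theorem \ref{comparison}.
\end{proof}

Theorem \ref{local} does not cover general tensor products that mix the types (i) and (ii). We do not know whether their inclusion problem on bounded domains is decidable.

\section{Inclusion with Equivalent Norms}

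As in \cite{ZZ}, we write $\cH_K\lesssim\cH_L$ if $\cH_K\subseteq\cH_L$ and the two norms are equivalent on $\cH_K$. This relation is not a single domination between integrals. It is still within reach, because Theorem \ref{coarse} allows alternating quantifiers.

\begin{theorem}
For tame families $K_\theta,L_\theta$, the set $\{\theta\in\Theta:\cH_{K_\theta}\lesssim\cH_{L_\theta}\}$ is semialgebraic and can be computed.
\end{theorem}
\begin{proof}
We may assume that the spectral measures are the tame measures $\mu=\mu_\theta$ and $\nu=\nu_\theta$, with $\mu$ given by (\ref{tame}). By Theorem \ref{main} we may also restrict $\theta$ to the set where $d\mu=h\,d\nu$ with $h$ bounded. The element of $\cH_K$ that corresponds to $f\in L^2(\mu)$ has the squared norm $\int|f|^2h\,d\mu$ in $\cH_L$. So the norms fail to be equivalent if and only if $\mu\{h<\varepsilon\}>0$ for every $\varepsilon>0$.

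By Theorem \ref{estimate}, compute elementary functions $H_1(\xi,r)\asymp\mu(\bB(\xi,r))$ and $H_2(\xi,r)\asymp\nu(\bB(\xi,r))$. By the differentiation theorem for Radon measures (\cite{Mattila}, Chapter 2), $\mu(\bB(\xi,r))/\nu(\bB(\xi,r))\to h(\xi)$ as $r\to0$, for $\mu$-almost every $\xi$. Since the integrand in (\ref{tame}) is positive, a Borel set is $\mu$-null exactly when its inverse image under $\Phi(\theta,\cdot)$ is Lebesgue null. Hence the norms fail to be equivalent if and only if for every real $C$ there is $r_0>0$ such that the set
$$
\{t:\ (\theta,t)\in S,\ \ H_2(\Phi(\theta,t),r)>C\,H_1(\Phi(\theta,t),r)\mbox{ for all }r\in(0,r_0)\}
$$
has positive Lebesgue measure. This set is definable in the o-minimal structure $\Rae$. It therefore has positive measure if and only if it contains a nonempty open box, which is a first order condition.

If this condition holds for all real $C$, it holds in $\bR^*$ for some $C>\cO$. Then the following $\cL$-formula is true in $\bR^*$: there are $r_0>0$ and a nonempty open box $V$ such that
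$$
(\theta,t)\in S\ \mbox{ and }\ \neg\,\delta_{H_2,H_1}(\theta,\Phi(\theta,t),r)\qquad\mbox{for all }t\in V\mbox{ and }r\in(0,r_0).
$$
Conversely, this formula implies the condition for each real $C$ in $\bR^*$, and hence in $\bR$. Theorem \ref{coarse} and Tarski's theorem complete the proof.
\end{proof}

\end{document}
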